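# Learning Intersections of Homogeneous Half-spaces with Polynomial Dependence on the Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We learn an intersection of $l$ homogeneous half-spaces in $\mathbf R^n$, with normals in a $k$-dimensional subspace, to error $\epsilon$ in time $k^{O(k)}\,\mathrm{poly}(n,l,p,1/\epsilon)$. The examples may come from any unknown distribution whose density is within a factor $p$ of the uniform density on a ball, or of any isotropic logconcave density. The algorithm outputs at most $l$ half-spaces and builds them from positive examples. Vempala's random sampling algorithm takes time $\mathrm{poly}(n)\,l\,(8pk\log n/\epsilon)^{2k}$ on the ball, and he asked whether the dependence on $1/\epsilon$ can be made polynomial. Our result shows that it can. We also prove that statistical query algorithms cannot replace $k^{O(k)}$ by $k^{o(k)}$ and cannot do without homogeneity.

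## 1 Introduction

We study the problem of learning a polyhedral cone from random labeled points. The cone is an intersection of $l$ half-spaces in $\mathbf R^n$ whose bounding hyperplanes contain the origin. Their normals lie in an unknown subspace of dimension $k$, which may be much smaller than both $n$ and $l$. The question is whether the cost of a larger $k$ can be kept apart from the cost of a smaller error $\epsilon$.

Some assumption on the distribution appears to be needed. Finding two half-spaces consistent with a sample is NP-hard [4], and lattice assumptions give lower bounds that hold for every form of hypothesis [23]. The recent distribution-free algorithm of Alman, Patel and Servedio [1] takes time $2^{\sqrt n(\log n)^{O(l)}}$. The algorithm of Patel and Vempala [22], which needs only a soft margin, is also exponential in $\sqrt n$.

Much more is known for well-spread distributions. Baum's algorithm [2] learns two homogeneous half-spaces in time $\mathrm{poly}(n,1/\epsilon)$ over symmetric distributions, and also over logconcave distributions with mean zero [16]. Blum and Kannan [3] handled a constant number of half-spaces over the uniform distribution on the ball. Our starting point is the theorem of Vempala [24] for *non-concentrated* distributions, whose density on the ball is within a factor $p$ of uniform. Apart from a logarithmic factor, its running time is

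$$\mathrm{poly}(n)\; l\,\Big(\frac{8pk\log n}{\epsilon}\Big)^{2k}.$$

That paper asks for an algorithm polynomial in $1/\epsilon$, and suggests that one polynomial in $k$ as well may exist. The journal version [25] treats logconcave distributions in time $(nk/\epsilon)^{O(k)}$.

For the exact Gaussian distribution, the algorithms of [17, 26, 8] allow non-homogeneous half-spaces, but their bounds contain either $(1/\epsilon)^{\Omega(k)}$ or a power of $1/\epsilon$ in an exponent. Recently, Diakonikolas, Kane and Ma [6] learned functions of arbitrary half-spaces over logconcave distributions, even with label noise. With Iakovidis [5], they did the same for distributions that are smooth with respect to a Gaussian. These two algorithms are quasi-polynomial in $1/\epsilon$, and the exponent of $n$ grows with the number of half-spaces.

Our algorithm strengthens the theorem of [24] in the following respects.

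- **Time.** It runs in time $k^{O(k)}\,\mathrm{poly}(n,l,p,1/\epsilon)$, where the degree of the polynomial is an absolute constant. If $l$, $p$ and $1/\epsilon$ are polynomial in $n$, this is polynomial for $k=O(\log n/\log\log n)$. The bound of [24] is polynomial only for constant $k$ once $p$ or $1/\epsilon$ is $n^{\Omega(1)}$. Our constants are large, so the gain is an asymptotic one.
- **Hypothesis.** It outputs at most $l$ homogeneous half-spaces, so the learning is proper. It needs no negative examples once the positive region is known to have probability at least $\epsilon/2$.
- **Distributions.** The uniform density may be replaced by any unknown isotropic logconcave density. In particular, the bound of [25] improves to $k^{O(k)}\,\mathrm{poly}(n,l,1/\epsilon)$.

We also show that a factor $k^{\Omega(k)}$ is unavoidable for statistical query algorithms, so the fully polynomial algorithm suggested in [24] does not exist in that model.

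As in the main analysis of [24], the half-spaces are homogeneous. Section 2.5 of [24] proposes a lifting to $\mathbf R^{n+1}$ to remove this restriction. We cannot use it, because it does not keep the density bounded below: it sends only a $2^{-n}$ fraction of the ball to points with last coordinate above $2/n$, and those points make up almost all of the upper hemisphere. In fact, we show that no statistical query algorithm achieves our guarantee for non-homogeneous half-spaces.

Here is the idea of the algorithm. Suppose that a point $z$ is the mean of a well-spread weighting of the positive examples, and that $z$ is close to a facet. All these examples lie on one side of the facet, so the weighted sample must be thin in the direction of its normal. A well-spread sample can be thin in only a few directions. Thus $z$ yields a subspace $U$ of small dimension that approximates each normal, with an error proportional to the distance from $z$ to the corresponding hyperplane.

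The constant of proportionality is too large to give progress by itself. Homogeneity lets us replace $z$ by $\eta z$, which multiplies all these distances by $\eta$ and costs a factor of about $\eta^{-k}$ in the sample size. The mass near the apex is also what drives [24], where it is used once, at a scale proportional to $\epsilon/p$. We use it many times at a scale $\eta=1/\mathrm{poly}(k,\log(npl/\epsilon))$. We take an example $x$ very close to a facet and move $z$ halfway toward it, using $U$ to discard the irrelevant coordinates of $x$. The new $z$ gives a better $U$, and we repeat. The costs of these steps add, while the distance to the facet falls geometrically. At the end, a linear program over the dual cone of the sample returns the normal.

Several ingredients have earlier sources. Looking for directions in which positive examples have small variance is the idea of [26]. Ge and Zou [11] find a facet by writing a point on it as a convex combination of data points. The set of means of well-spread weightings is the zonoid trimmed region of [18]. Our trimming step is a form of outlier removal [9], and we control the reuse of $x$ by counting bits, as in [10]. The lower bound uses the moment-matching method of [7], which was applied to intersections of half-spaces in other learning models in [13, 5].

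The rest of this section fixes notation and states the algorithm. Sections 2.1–2.3 concern the sample and the geometry of the cone. Sections 2.4 and 2.5 analyze the iteration, and Section 2.6 the pruning. Section 2.7 contains the lower bounds.

### 1.1 Preliminaries

The target is

$$P=\{x\in\mathbf R^n : s_j(x)\ge 0 \text{ for all } j\},\qquad s_j(x)=-w_j\cdot x,$$

where the $w_j$ are at most $l$ distinct unit vectors in a subspace $V$ of dimension $k$. We may assume $k,l\ge2$. We write $\pi_E$ for orthogonal projection onto a subspace $E$, and $B(t)$ for the ball of radius $t$ about the origin.

Call a distribution $\Lambda$ *near-isotropic* if it has a logconcave density, mean zero, and covariance between $I/2$ and $2I$. A distribution $\mathcal D$ is *$p$-non-concentrated* if $\Lambda/p\le\mathcal D\le p\Lambda$ for some near-isotropic $\Lambda$. The uniform distribution on $B(\sqrt{n+2})$ is isotropic, so after scaling this includes the distributions of [24].

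The learner is given $k,l,p$ and $\epsilon,\delta\in(0,1/2)$, but neither $\mathcal D$ nor $\Lambda$. With probability $1-\delta$ it must output $\hat P$ with $\mathcal D(P\triangle\hat P)\le\epsilon$. We compute with real numbers, and treat linear programming, convex quadratic programming and eigendecomposition as polynomial-time primitives.

Let $C_0$ be a sufficiently large absolute constant. Let $L$ be the least integer with $L\ge C_0k$ and

$$e^L\ge M^{1000},\qquad\text{where } M=L^k\,npl/\epsilon .$$

Since $k\ln L\le k\ln(2000k)+L/2000$, we have $L=O(k\log k+\log(npl/\epsilon))$. Hence $M\le k^{O(k)}(npl/\epsilon)^{O(1)}$. We will often absorb a constant into a factor $L$, or $2^{O(k)}$ into a factor $M$. The other parameters are

$$r=\tfrac1{40},\quad \eta=L^{-9},\quad \omega=M^{-2},\quad \xi=M^{-21},\quad \rho=M^{-36},\quad \kappa=M^{-60},\quad \zeta=M^{-240}.$$

Note that $Me^{1-L}\le\zeta/2$.

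**Fact 1** *There is an absolute constant $\sigma\in(0,1)$ such that, for every near-isotropic $\Lambda$ and every subspace $E$ of dimension $d\ge1$:*

*(a) If $d\le k+1$, the marginal density of $\Lambda$ on $E$ is at most $M$ everywhere and at least $1/M$ on $E\cap B(3r)$.*

*(b) $\Lambda(|\pi_Ex|>t\sqrt{2d})\le e^{1-t}$ for all $t\ge 1$.*

*(c) $\Lambda(|\pi_Ex|\le2\sigma\sqrt d)\le e^{-\sqrt d}$.*

Marginals of $\Lambda$ are near-isotropic, so Fact 1 follows by a linear change of variables from three results on an isotropic logconcave vector $X\in\mathbf R^d$. Its density is at most $2^{8d}d^{d/2}$, and at least $2^{-8d}$ on $B(1/9)$ [20, Theorem 5.14]. Next, $\Pr(|X|>t\sqrt d)\le e^{1-t}$ [20, Lemma 5.17]. Finally, $\Pr(|X|\le t\sqrt d)\le t^{c\sqrt d}$ for $0<t<t_0$, where $c,t_0>0$ are absolute constants [21].

**Fact 2** *Let $C\subset\mathbf R^k$ be a convex body with centroid $g$.*

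*(a) (Grünbaum [12]) A closed half-space containing $g$ contains at least a $1/e$ fraction of the volume of $C$.*

*(b) (Minkowski) $g-C\subseteq k(C-g)$, and hence $C-C\subseteq(k+1)(C-g)$.*

*(c) (Lovász and Simonovits [19]) If $K\subseteq C$ is a convex body, the part of $\partial K$ in the interior of $C$ has area at least $\min\{\mathrm{vol}\,K,\mathrm{vol}(C\setminus K)\}/\mathrm{diam}\,C$.*

With $O(\epsilon^{-1}\log(1/\delta))$ examples we can distinguish $\mathcal D(P)<\epsilon/2$ from $\mathcal D(P)>\epsilon$, with failure probability $\delta/4$. If the test reports the first case, we output two opposite half-spaces, whose intersection has measure zero. From now on we assume $\mathcal D(P)\ge\epsilon/2$.

### 1.2 The Algorithm

1. **Sample.** Draw a set $S$ of $m=\lceil C_0(n^2+\ln(1/\delta))/\zeta^2\rceil$ examples from $\mathcal D$ conditioned on $P\cap B(M)$. Let $\mu$ be the uniform distribution on $S$ and $\bar y$ its mean. Call a probability vector $\nu$ on $S$ *spread* if $\nu_y\le1/(\kappa m)$ for all $y$. Let
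$$Z=\Big\{\sum_{y\in S}\nu_y\,y:\ \nu\text{ spread}\Big\}.$$
Define $z_0$ so that $\eta z_0$ is the point of $Z$ of least norm.

2. **Walk toward the facets.** Draw a fresh set $T$ of $\lceil M^{48}\ln(4l/\delta)\rceil$ positive examples. For each $x\in T\cap B(M)$, do the following for $t=1,\dots,L$. Compute $U_t=U(\eta z_{t-1})$ by the procedure below. Write $\pi_{U_t}x$ in an orthonormal basis of $U_t$, round each coordinate toward zero to a multiple of $e^{-L}$, and call the result $q_t$. Put
$$z_t=2^{-t}z_0+(1-2^{-t})\,q_t .$$
If $\eta z_t\notin Z$, abandon $x$.

3. **Read off a normal.** For each $x$ that was not abandoned, maximize $h\cdot z_L$ subject to $h\cdot\bar y=-1$ and $h\cdot y\le0$ for all $y\in S$. If there is an optimal solution, scale it to unit length and call it a *candidate*.

4. **Test.** Discard each candidate $h$ with $\mu(h\cdot y\ge-\xi)<\xi M^{-12}$.

5. **Prune.** Take a maximal set $H$ of remaining candidates whose pairwise distances exceed $2\omega$. Output $\hat P=\{x:h\cdot x\le0\text{ for all }h\in H\}$.

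**The subspace $U(z)$, for $z\in Z$.** By linear programming, find a spread $\nu^0$ with mean $z$. For $t=0,1,\dots,L$, let $A_t=\sum_y\nu^t_y\,yy^T$, and let $E_t$ be the span of the eigenvectors of $A_t$ with eigenvalue less than $\sigma^2$. Obtain $\nu^{t+1}$ from $\nu^t$ by setting to zero the weight of each $y$ with
$$(\pi_{E_t}y)^TA_t^{+}(\pi_{E_t}y)>L^4,$$
where $A_t^+$ is the pseudo-inverse. The weights are not renormalized. Return $U(z)=E_L$.

All choices, including the choice of bases, are made by fixed deterministic rules.

## 2 Analysis

**Theorem 1** *Let $P$ be an intersection of $l$ homogeneous half-spaces in $\mathbf R^n$ whose normals lie in a $k$-dimensional subspace, and let $\mathcal D$ be $p$-non-concentrated. With probability at least $1-\delta$, the algorithm outputs an intersection of at most $l$ homogeneous half-spaces that has error at most $\epsilon$. Its running time and number of examples are at most*
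$$k^{O(k)}\Big(\frac{npl}{\epsilon}\log\frac1\delta\Big)^{O(1)},$$
*where the implied constants are absolute.*

The same bound, with $p=1$, holds for every logconcave density with mean zero. Indeed, the empirical second moments of $\mathrm{poly}(n)$ examples give, with probability $9/10$, a linear map that makes the density near-isotropic [14]. This map preserves homogeneity, $k$ and $l$. Repeating the algorithm and testing its outputs restores the confidence.

### 2.1 What the sample sees

A *quadratic set* is a set $\{f\ge0\}$ or $\{f>0\}$, where $f$ is a polynomial of degree at most two. Half-spaces, slabs, the cylinders $\{|\pi_Ey|\le t\}$ and their complements are quadratic sets.

**Lemma 1** *With probability at least $1-\delta/4$, every quadratic set $A$ satisfies*
$$\Lambda(A\cap P)/M-\zeta\ \le\ \mu(A)\ \le\ M\Lambda(A\cap P)+\zeta. \tag{1}$$

**Proof.** By Fact 1(b), $\Lambda(|x|>M)\le e^{1-L}$, so $\mathcal D(P\cap B(M))\ge\epsilon/3$. The distribution sampled in Step 1 therefore gives $A$ a probability between $(\Lambda(A\cap P)-e^{1-L})/p$ and $(3p/\epsilon)\Lambda(A\cap P)$. Quadratic sets have VC-dimension $O(n^2)$. By the VC theorem, with probability $1-\delta/4$, $\mu$ is within $\zeta/2$ of that distribution on all of them. $\square$

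Until the end of Section 2.6, we fix a sample $S$ that satisfies (1). For every spread $\nu$ and quadratic set $A$ we then have
$$\nu(A)\le(M\Lambda(A)+\zeta)/\kappa. \tag{2}$$
In particular, $\nu(A)\le2\zeta/\kappa$ whenever $\Lambda(A)\le e^{1-L}$.

### 2.2 Large facets and their guides

Let $K=P\cap V\cap B(r)$ and $F_i=K\cap\{s_i=0\}$. Call the index $i$ *large* if $\mathrm{vol}_{k-1}F_i\ge M^{-8}$. Let $P'\supseteq P$ be the cone defined by the constraints with large indices. We will use several times that, in any dimension, a slab of width $t$ meets $B(r)$ in volume at most $t$.

**Lemma 2** *We have $\mathrm{vol}\,K\ge M^{-5}$ and $\mathcal D(P'\setminus P)\le\epsilon/2$. If $i$ is large and $0<t\le M^{-7}$, then the cap $K_i(t)=K\cap\{s_i\le t\}$ has volume at least $tM^{-9}$.*

**Proof.** Let $Q$ be either $P$ or $P'\setminus P$. It is invariant under positive scaling and under translation by $V^\perp$. By Fact 1(a,b),
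$$\Lambda(Q)\le e^{1-L}+M\,\mathrm{vol}(Q\cap V\cap B(L^2))\le e^{1-L}+M^4\,\mathrm{vol}(Q\cap V\cap B(r)), \tag{3}$$
because $(40L^2)^k\le M^3$. Since $\Lambda(P)\ge\epsilon/(2p)\ge2/M$, the first claim follows.

Let $K'=P'\cap V\cap B(r)$. The part of $\partial K$ in the interior of $K'$ is covered by the $F_j$ with $j$ not large, so its area is at most $lM^{-8}\le M^{-7}$. As $\mathrm{vol}\,K>M^{-7}$, Fact 2(c) gives $\mathrm{vol}(K'\setminus K)\le M^{-7}$. By (3), $\mathcal D(P'\setminus P)\le p(e^{1-L}+M^{-3})\le\epsilon/2$.

By the slab bound, some $b\in K$ has $s_i(b)\ge\mathrm{vol}\,K\ge2t$. Consider the pyramid with base $F_i$ and apex $b$. Each of its cross-sections at height at most $t$ has area at least $2^{1-k}M^{-8}\ge M^{-9}$. This gives the last claim. $\square$

The *depth* $\mathrm{dep}(y)$ of a point $y\in K$ is the infimum of $\mathrm{vol}(K\cap G)$ over closed half-spaces $G$ of $V$ that contain $y$. For $y,q\in K$ and $0<\theta\le1$,
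$$\mathrm{dep}(\theta y+(1-\theta)q)\ge\theta^k\,\mathrm{dep}(y). \tag{4}$$
This holds because the map $u\mapsto\theta u+(1-\theta)q$ sends $K$ into $K$, is a bijection on half-spaces, and multiplies volumes by $\theta^k$.

Call $x\in\mathbf R^n$ *deep* if $\pi_Vx\in K$ and $\mathrm{dep}(\pi_Vx)\ge M^{-46}$. By the slab bound, a deep point has $s_j(x)\ge M^{-46}$ for all $j$. By Fact 2(a) and Lemma 2, the centroid of $K$ is deep.

**Lemma 3** *For every large $i$ there is a set $G_i\subseteq P$ with $\Lambda(G_i)\ge M^{-47}$ such that each $x\in G_i$ is deep, has $s_i(x)\le\rho$, and satisfies*
$$|w_j\cdot u|\le s_j(x)\quad\text{for all } j \text{ and all } u\perp w_i \text{ with } |u|\le M^{-9}. \tag{5}$$

We call the points of $G_i$ *guides* for $i$.

**Proof.** Let $C=K_i(\rho)$, so that $\mathrm{vol}\,C\ge M^{-45}$, and let $g$ be its centroid. Put
$$G_i=\{x:\pi_Vx\in(C+g)/2\}.$$
By Fact 1(a), $\Lambda(G_i)\ge2^{-k}M^{-46}\ge M^{-47}$. Let $x\in G_i$. Then $\pi_Vx\in C$, so $s_i(x)\le\rho$. By (4) and Fact 2(a),
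$$\mathrm{dep}(\pi_Vx)\ge2^{-k}\,\mathrm{dep}(g)\ge2^{-k}M^{-45}/e\ge M^{-46}.$$

It suffices to prove (5) for $u\in V$, since projecting $u$ onto $V$ changes none of the products $w_j\cdot u$. By the slab bound, $F_i$ has width at least $M^{-8}$ in every direction of $V\cap w_i^\perp$. So $F_i-F_i$ contains the ball of radius $M^{-8}$ in that subspace, and $\pm2(k+1)u\in C-C$. By Fact 2(b), $g\pm2u\in C$. It follows that $\pi_Vx\pm u\in C\subseteq P$, which is (5). $\square$

### 2.3 Shrinking toward the apex

The next lemma keeps the walk of Step 2 inside $Z$. It requires $|z|$ to be polynomial in $L$. An example has length about $\sqrt n$, which is why Step 2 projects it first.

**Lemma 4** *Let $x$ be deep. If $|z|\le2L^6$ and $s_j(z)\ge s_j(x)/8$ for all $j$, then $\eta z\in Z$.*

**Proof.** Let $\theta=\eta/8$ and $q=\eta\,\pi_V(z-x/8)/(1-\theta)$. Then $q\in P$ and $|q|\le2\eta(2L^6+1)\le r$, so $q\in K$. Since $\pi_V(\eta z)=\theta\pi_Vx+(1-\theta)q$, inequality (4) gives
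$$\mathrm{dep}(\pi_V(\eta z))\ge(8L^9)^{-k}M^{-46}\ge M^{-56}.$$

Take any $h\in\mathbf R^n$. Write $h=h_V+bu$, where $h_V\in V$, $b\ge0$, and $u$ is a unit vector orthogonal to $V$. (If $V=\mathbf R^n$, omit $u$ and the condition involving it.) Since $|\eta z|\le r$, the set
$$\{y:\ \pi_Vy\in K,\ \ h_V\cdot y\ge h_V\cdot\eta z,\ \ r\le u\cdot y\le2r\}$$
is contained in $P\cap\{h\cdot y\ge h\cdot\eta z\}$. By Fact 1(a) applied to $V+\mathbf Ru$, its $\Lambda$-measure is at least $rM^{-57}$. By (1),
$$\mu(h\cdot y\ge h\cdot\eta z)\ge rM^{-58}-\zeta\ge\kappa .$$
The uniform distribution on these sample points is therefore spread, and its mean $z'\in Z$ has $h\cdot z'\ge h\cdot\eta z$. So no hyperplane strictly separates $\eta z$ from the compact convex set $Z$. $\square$

Taking $x=z$ to be the centroid of $K$ shows that $Z$ has a point of norm at most $\eta r$. Hence $|z_0|\le1$. Also $z_0\in P$, because $Z\subseteq P$.

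### 2.4 The thin subspace

**Lemma 5** *For every $z\in Z$ we have $\dim U(z)<L^2$, and*
$$\mathrm{dist}(w_j,U(z))\le L^3s_j(z)\quad\text{for all }j.$$

**Proof.** We first show by induction that, for $0\le t\le L$, the total weight of $\nu^t$ is at least $1-t/L^2$ and $\dim E_t<L^2$.

Suppose that the weight bound holds for $t$, so that the weight is at least $1/2$, and that $E_t$ contains a subspace $E$ of dimension $L^2$. Then $\sum_y\nu^t_y|\pi_Ey|^2\le\sigma^2L^2$. By Markov's inequality, the points with $|\pi_Ey|>2\sigma L$ have weight at most $1/4$, so $\nu^0(|\pi_Ey|\le2\sigma L)\ge1/4$. But Fact 1(c) and (2) bound this quantity by $2\zeta/\kappa$, a contradiction. Hence $\dim E_t<L^2$. Furthermore,
$$\sum_y\nu_y^t\,(\pi_{E_t}y)^TA_t^+(\pi_{E_t}y)\le\dim E_t<L^2,$$
so round $t$ removes weight at most $L^{-2}$. This completes the induction.

Now fix $w=w_j$. Put $a_t^2=w^TA_tw$ and $b=s_j(z)$. Because $S\subseteq P$,
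$$b=\sum_y\nu^0_y\,|w\cdot y| .$$
By (2) and Fact 1(a), $\nu^0(|w\cdot y|\le\kappa M^{-3})\le2/M+\zeta/\kappa\le1/2$. Thus $b\ge M^{-63}/2$.

Write $w=u+v$ with $u\in E_t$ and $v\perp E_t$. Since $E_t$ is invariant under $A_t$, we have $a_t^2=u^TA_tu+v^TA_tv$. Therefore
$$u^TA_tu\le a_t^2\qquad\text{and}\qquad \mathrm{dist}(w,E_t)=|v|\le a_t/\sigma .$$
If $\nu^{t+1}_y>0$, then $y$ lies in the range of $A_t$, and so does $\pi_{E_t}y$. The Cauchy–Schwarz inequality and the trimming rule give $|u\cdot y|\le L^2a_t$.

By Fact 1(b) and (2), $|v\cdot y|\le2L|v|$ outside a set of weight at most $2\zeta/\kappa$. Outside that set, every surviving point has $|w\cdot y|\le(L^2+2L/\sigma)a_t\le2L^2a_t$. Inside it we use $|w\cdot y|\le M$, so it contributes at most $2M^2\zeta/\kappa=2M^{-178}\le b^2$ to $a_{t+1}^2$. Consequently
$$a_{t+1}^2\le2L^2a_tb+b^2\le a_t^2/4+5L^4b^2 .$$
Since $a_0\le M$, we get $a_L^2\le4^{-L}M^2+7L^4b^2\le8L^4b^2$. Finally, $\mathrm{dist}(w,E_L)\le a_L/\sigma\le L^3b$. $\square$

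### 2.5 Reaching a facet

The subspaces $U_t$ depend on the example $x$ that is projected onto them. The rounding in Step 2 limits this dependence.

Let $\mathcal U$ be the family of all subspaces that arise in Step 2 for some $x\in B(M)$. It depends only on $S$. The subspace $U_t$ is determined by $q_1,\dots,q_{t-1}$. Given $U_t$, Lemma 5 shows that $q_t$ has at most $(2Me^L+1)^{L^2}\le e^{2L^3}$ possible values. Hence $|\mathcal U|\le Le^{2L^4}\le e^{3L^4}$.

Call $x$ *typical* if $|x|\le M$ and, for all $U\in\mathcal U$ and all $j$,
$$|\pi_Ux|\le L^6,\qquad|w_j\cdot(x-\pi_Ux)|\le L^5\,\mathrm{dist}(w_j,U). \tag{6}$$
Note that $w_j\cdot(x-\pi_Ux)=(w_j-\pi_Uw_j)\cdot x$. By Fact 1(b), each inequality in (6) fails with $\Lambda$-probability at most $\exp(1-L^5/\sqrt2)$. By a union bound, the atypical points have $\Lambda$-measure at most $\zeta$.

We compare the walk with the points $x_t=2^{-t}z_0+(1-2^{-t})x$ that it would visit if there were no projection or rounding.

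**Lemma 6** *Let $x$ be deep and typical. For $0\le t\le L$ we have $|z_t|\le L^6$, $\eta z_t\in Z$, and*
$$\tfrac12s_j(x_t)\le s_j(z_t)\le\tfrac32s_j(x_t)\quad\text{for all }j. \tag{7}$$
*In particular, $x$ is not abandoned, and $s_j(z_t)\ge s_j(x)/4$ for $t\ge1$.*

**Proof.** The case $t=0$ is immediate. Let $t\ge1$ and assume the claims for $t-1$. By (6), $|q_t|\le L^6$, so $|z_t|\le L^6$.

We have $x_t=(x_{t-1}+x)/2$, and both $x_{t-1}$ and $x$ lie in $P$. Hence $s_j(x_{t-1})\le2s_j(x_t)$ and $s_j(x_t)\ge s_j(x)/2\ge M^{-46}/2$. Rounding moves $\pi_{U_t}x$ by at most $Le^{-L}$. By (6), Lemma 5 and the induction hypothesis,
$$\begin{aligned}|s_j(z_t)-s_j(x_t)|\le|w_j\cdot(q_t-x)|&\le Le^{-L}+L^5\cdot L^3\,s_j(\eta z_{t-1})\\&\le Le^{-L}+\frac3L\,s_j(x_t)\ \le\ \frac12\,s_j(x_t).\end{aligned}$$
This proves (7). It follows that $s_j(z_t)\ge s_j(x)/4$, and Lemma 4 gives $\eta z_t\in Z$. $\square$

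**Lemma 7** *If $i$ is large and $x$ is a typical guide for $i$, then Step 3 produces from $x$ a candidate $h$ with $|h-w_i|\le\xi/(2M)$.*

**Proof.** Let $z=z_L$. By (7), $s_i(z)\le\frac32(2^{-L}+\rho)\le2\rho$. By (1) and Fact 1(a), $\mu(|w_i\cdot y|\le M^{-3})\le1/2$, so $s_i(\bar y)\ge M^{-3}/2$.

The vector $w_i/s_i(\bar y)$ is feasible for the linear program, with value at least $-4\rho M^3$. The program is bounded above by zero, since $\eta z$ lies in the convex hull of $S$. Every feasible vector has norm at least $1/|\bar y|\ge1/M$. So the candidate $h$ exists and satisfies
$$h\cdot z\ge-4\rho M^4=-4M^{-32}.$$

Write $h=\alpha w_i+h'$ with $h'\perp w_i$. Let $u\perp w_i$ be any vector with $|u|\le M^{-9}/8$. By (5) and Lemma 6, $s_j(z+u)\ge s_j(x)/4-s_j(x)/8=s_j(x)/8$ for all $j$. By Lemma 4, $\eta(z+u)\in Z$, and so $h\cdot(z+u)\le0$. Choosing $u$ in the direction of $h'$ gives $|h'|\le32M^{-23}$.

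In particular $|\alpha|\ge1/2$. If $\alpha$ were negative, we would have $h\cdot\bar y\ge M^{-3}/4-32M^{-22}>0$, which is impossible. So $\alpha>0$, and $|h-w_i|\le2|h'|\le64M^{-23}\le\xi/(2M)$. $\square$

### 2.6 Testing and pruning the candidates

Most points of $T$ are not guides, and their candidates need not be close to any normal. Step 4 removes all such bad candidates.

**Lemma 8** *A candidate within distance $\xi/(2M)$ of some $w_i$ with $i$ large passes Step 4. Every candidate that passes Step 4 is within distance $\omega$ of some $w_j$.*

**Proof.** Suppose that $|h-w_i|\le\xi/(2M)$. Every $y\in S$ with $s_i(y)\le\xi/2$ then has $h\cdot y\ge-\xi$. By Lemma 2, Fact 1(a) and (1), these points have $\mu$-measure at least $\xi M^{-11}/2-\zeta\ge\xi M^{-12}$.

Now let $h$ be any candidate that passes. We work in $W=V+\mathbf Rh$. Put
$$A=\{y\in P\cap W\cap B(L^2):-\xi\le h\cdot y\le0\},\qquad A'=\{y\in P\cap W\cap B(2L^2):h\cdot y>0\}.$$
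No sample point has $h\cdot y>0$. The test, (1) and Fact 1(a,b) therefore give $\xi M^{-12}\le M^2\,\mathrm{vol}\,A+2\zeta$, so $\mathrm{vol}\,A\ge\xi M^{-14}/2$.

The lower bound in (1) gives $\Lambda(P\cap\{h\cdot y>0\})\le M\zeta$. By Fact 1(a), $\mathrm{vol}(A'\cap B(r))\le M^2\zeta$. By scaling,
$$\mathrm{vol}\,A'\le(80L^2)^{k+1}M^2\zeta\le M^6\zeta\le\xi M^{-14}/4 .$$

For $y\in A$, the point $y+2\xi h$ lies either in $A'$ or outside $P$. So the second alternative holds on a subset of $A$ of volume at least $\xi M^{-14}/4$. For each $y$ in this subset there is a $j$ with $w_j\cdot h>0$ and $0\le s_j(y)\le2\xi$. Some single $j$ accounts for volume at least $\xi M^{-14}/(4l)\ge\xi M^{-15}$.

Let $\phi<\pi/2$ be the angle between $h$ and this $w_j$. We may assume $\phi>0$. In the plane of $h$ and $w_j$, the slabs $-\xi\le h\cdot y\le0$ and $0\le s_j(y)\le2\xi$ meet in a parallelogram of area $2\xi^2/\sin\phi$. Hence
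$$\xi M^{-15}\le\frac{2\xi^2(2L^2)^{k-1}}{\sin\phi}\le\frac{\xi^2M^3}{\sin\phi}.$$
Thus $\sin\phi\le\xi M^{18}=M^{-3}$, and $|h-w_j|\le2\sin\phi\le\omega$. $\square$

**Proof of Theorem 1.** Let $i$ be large. A fresh positive example is a typical guide for $i$ with probability at least $(M^{-47}-\zeta)/p\ge M^{-48}$. So with probability at least $1-\delta/4$, the set $T$ contains a typical guide for every large $i$. Assume that it does.

By Lemmas 7 and 8 and the maximality of $H$, every $w_i$ with $i$ large is within $3\omega$ of a member of $H$. By Lemma 8, every member of $H$ is within $\omega$ of some $w_j$. Members of $H$ are more than $2\omega$ apart, so no two are within $\omega$ of the same $w_j$. Therefore $|H|\le l$.

Suppose that $h$ and $w$ are unit vectors with $|h-w|\le3\omega$. Their half-spaces can disagree at $x$ only if $|w\cdot x|\le|(h-w)\cdot x|$. By Fact 1(a,b), this has $\Lambda$-probability at most
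$$\Lambda(|w\cdot x|\le6L\omega)+e^{1-L}\le13L/M .$$
At a point of $P\setminus\hat P$, some $h\in H$ disagrees with its nearby $w_j$. At a point of $\hat P\setminus P'$, some $w_i$ with $i$ large disagrees with its nearby member of $H$. There are at most $2l$ such pairs, so by Lemma 2,
$$\mathcal D(P\triangle\hat P)\le\mathcal D(P'\setminus P)+26\,lpL/M\le\epsilon .$$

Since $\mathcal D(P\cap B(M))\ge\epsilon/3$, we can collect $S$ and $T$ from $O((|S|+|T|)/\epsilon)$ examples, except with probability $\delta/4$. Together with the initial test, Lemma 1 and the choice of $T$, the total failure probability is at most $\delta$. The algorithm solves $\mathrm{poly}(M,\log(1/\delta))$ linear programs and eigenvalue problems, and one convex quadratic program, each of size $\mathrm{poly}(M,\log(1/\delta))$. The bound on $M$ in Section 1.1 finishes the proof. $\square$

### 2.7 The dependence on $k$, and non-homogeneous half-spaces

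A *statistical query* (SQ) algorithm [15] receives no examples. It submits functions $\psi(x,\text{label})\in[-1,1]$ and is told their expectations up to a tolerance. We say that it has *complexity* $Q$ if it makes at most $Q$ queries, each with tolerance at least $1/Q$. It must succeed with probability $2/3$ whenever the answers are within the tolerance, and its hypothesis may have any form.

**Theorem 2** *Let $C\ge1$ be a constant.*

*(a) There is $c>0$ such that no SQ algorithm solves the learning problem of Theorem 1 with complexity $k^{ck}(npl/\epsilon)^C$. This holds even if $\Lambda$ is known to be the standard Gaussian, or the uniform distribution on a ball.*

*(b) If the half-spaces need not be homogeneous, no SQ algorithm has complexity $F(k,l,p,\epsilon)\,n^C$ for any function $F$, even if $\Lambda$ is the standard Gaussian.*

Our algorithm uses individual examples, so Theorem 2 is evidence that its form is optimal, and not a proof of this. The notation below is independent of the earlier parameters. We write $\gamma$ for the standard Gaussian measure in any dimension. A probability density with respect to $\gamma$ is *$d$-matching* if it gives every polynomial of degree at most $d$ its Gaussian expectation.

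**Lemma 9** *Fix $d\ge1$ and let $\tau=1/(20d)$. For every large enough $N$ there is $h\le N^{1/3}$ with the following property. For each $a\in[N^\tau,N^{3\tau}]$ there are $d$-matching densities $\varphi_{a,+}$ and $\varphi_{a,-}$ on $\mathbf R^h$, supported on the cube $[-a,a]^h$ and on its complement respectively, whose values on these sets lie in $[e^{-N},e^N]$.*

**Proof.** For $\beta\in\{0,N^{-1/4}\}$, define a function on the line by
$$f_\beta(u)=\begin{cases}1+q(u)&|u|\le1,\\1&1<|u|\le a,\\\beta/\gamma(\{|t|>a\})&|u|>a,\end{cases}$$
where $q$ is a polynomial of degree at most $d$. With $q=0$, the moments of orders $0,\dots,d$ differ from the Gaussian ones by $O_d((\beta+e^{-a^2/2})a^d)$. This tends to zero uniformly in $a$, since $a^d\le N^{3/20}$. The Gram matrix of $1,u,\dots,u^d$ in $L^2([-1,1],\gamma)$ is invertible and does not depend on $N$. So for large $N$ we can choose $q$, with $|q|\le1/2$ on $[-1,1]$, so that $f_\beta$ is a $d$-matching density. If $\beta>0$, then $1/2\le f_\beta\le e^{a^2}$ everywhere.

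Let $b=\lceil2N^{1/4}\rceil$ and $h=(d+1)b$. Take $\varphi_{a,+}=f_0^{\otimes h}$.

For the other density, let $g=f_\beta^{\otimes b}$ with $\beta=N^{-1/4}$. Under $g$, the complement of $[-a,a]^b$ has probability at least $1-e^{-2}\ge2/3$. Let $g_1$ be $g$ conditioned on this complement, and let $g_0=2g-g_1$. Then $g_0$ is a density with $g_0\ge g/2$, and $g_1\ge g$ on the complement. Let $\varphi_{a,-}$ be the average of $g_{i_1}\otimes\dots\otimes g_{i_{d+1}}$ over the $2^d$ binary strings $(i_1,\dots,i_{d+1})$ of odd parity.

Every such string contains a one, so $\varphi_{a,-}$ vanishes on the cube. Any $d$ of the bits are independent and uniform, so any $d$ of the blocks are independent with density $g$. A monomial of degree at most $d$ involves at most $d$ blocks, so $\varphi_{a,-}$ is $d$-matching. Outside the cube,
$$4^{-d}g^{\otimes(d+1)}\le\varphi_{a,-}\le2g^{\otimes(d+1)}.$$
For the lower bound, use the string whose only one is at a block lying outside $[-a,a]^b$. For the upper bound, compare with the average over all strings. The stated bounds follow because $a^2h\le N^{3/10+1/3}$. $\square$

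**Lemma 10** *Let $\varphi\le p$ be a $d$-matching density on $\mathbf R^h$, and let $\psi:\mathbf R^{n}\to[-1,1]$. If $A$ is a uniformly random $h\times n$ matrix with orthonormal rows, then*
$$\mathsf E_A\Big|\int\psi(v)\,(\varphi(Av)-1)\,d\gamma(v)\Big|=O_d\big(\sqrt p\,(h^2/n)^{(d+1)/4}\big).$$

**Proof.** Let $f_A(v)=\varphi(Av)-1$, and let $e_A$ be the sign of $\langle\psi,f_A\rangle$ in $L^2(\gamma)$. The left side equals $\langle\psi,\mathsf E\,e_Af_A\rangle$. By Cauchy–Schwarz, its square is at most $\mathsf E|\langle f_A,f_{A'}\rangle|$, where $A'$ is an independent copy of $A$.

Let $\Phi_j$ be the symmetric tensor of normalized Hermite coefficients of $\varphi$ of degree $j$. Then $\Phi_1=\dots=\Phi_d=0$ and $\sum_j|\Phi_j|^2=\int\varphi^2d\gamma\le p$. Since $\|AA'^T\|\le1$,
$$|\langle f_A,f_{A'}\rangle|=\Big|\sum_{j>d}\langle\Phi_j,(AA'^T)^{\otimes j}\Phi_j\rangle\Big|\le p\,\|AA'^T\|^{d+1}.$$
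Each of the $h^2$ entries of $AA'^T$ is distributed as a coordinate of a random unit vector, so its square has $L^{(d+1)/2}$ norm $O_d(1/n)$. Bounding the operator norm by the Frobenius norm and using Minkowski's inequality gives $\mathsf E\|AA'^T\|^{d+1}=O_d((h^2/n)^{(d+1)/2})$. $\square$

For part (a), we hide a cube in each cross-section of a cone. A second, visible cube makes very rare those cross-sections that are too small or too large for Lemma 9.

**Proof of Theorem 2.** (a) Let $d=\lceil16C\rceil+32$, $\tau=1/(20d)$ and $c=\tau/(2C+5)$. For large $N$, take $h$ from Lemma 9 and set
$$n=\lceil N^{cN}\rceil,\quad k=2N,\quad l=4N,\quad p=2e^N,\quad\epsilon=e^{-3N}.$$
Since $e^N=n^{o(1)}$, the allowed complexity is at most $Q=n^{2C+3}$.

Write $x=(t,y,v)\in\mathbf R\times\mathbf R^N\times\mathbf R^{n-N-1}$, and put $s=t/\sqrt N$ and $a=N^{2\tau}s$. For a matrix $A$ with $h$ orthonormal rows, let
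$$P_A=\{x:\ \|y\|_\infty\le s,\ \ \|Av\|_\infty\le a\}.$$
This is an intersection of at most $l$ homogeneous half-spaces whose normals span at most $k$ dimensions. Split the event $\{\|y\|_\infty\le s\}$ into the part $\Omega$ where $N^{-\tau}\le s\le N^\tau$ and the remainder $\Omega'$. For large $N$,
$$\gamma(\Omega)\ge\gamma(1\le s\le2)\,\gamma(\|y\|_\infty\le1)\ge e^{-2N},\qquad\gamma(\Omega')\le N^{-\tau N}+e^{-N^{1+2\tau}/2}\le\frac1{4Q}.$$

Define a labeled distribution $\mathcal D_A$ as follows. Draw $(t,y)$ from $\gamma$. On $\Omega$, choose the label $\pm$ by a fair coin and draw $v$ with density $\varphi_{a,\pm}(Av)$. Off $\Omega$, draw $v$ from $\gamma$ and label $x$ by $P_A$. All labels agree with $P_A$, and the density of $x$ with respect to $\gamma$ lies in $[1/p,p]$.

In the comparison distribution $\mathcal D_0$, the point $x$ is Gaussian, and its label is a fair coin on $\Omega$ and negative elsewhere. Fix a query $\psi$, and consider the difference of its expectations under $\mathcal D_A$ and $\mathcal D_0$, for random $A$. The two distributions agree off $\Omega\cup\Omega'$, and $\Omega'$ contributes at most $1/(2Q)$. Apply Lemma 10 for each fixed $(t,y)\in\Omega$ and each label. It shows that the contribution of $\Omega$ has expected absolute value at most $n^{-d/4}\le n^{-2}Q^{-2}$. By Markov's inequality, the difference exceeds $1/Q$ with probability at most $2/(n^2Q)$.

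Now fix the coins of the algorithm and answer its queries according to $\mathcal D_0$. Its queries and its hypothesis then do not depend on $A$. Treat the error indicator of the hypothesis as one more query. With probability $1-O(n^{-2})$ over $A$, all the answers are valid for $\mathcal D_A$, and the errors of the hypothesis under $\mathcal D_A$ and $\mathcal D_0$ differ by at most $1/Q$. Under $\mathcal D_0$, every hypothesis has error at least $\gamma(\Omega)/2>\epsilon+1/Q$. Averaging over the coins, we find a matrix $A$ and a valid way of answering for which the algorithm fails with probability $1-o(1)$.

To pass to the ball, replace $x$ by $Rx/|x|$, where $R$ is independent of $x$ and is distributed as the norm of a uniform point of the ball. This sends $\gamma$ to the uniform distribution, and it preserves the density bounds and the labels. After averaging over $R$, a query to the new distribution is a query to the old one, so the same argument applies.

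(b) Fix $d\ge8C$, one value of $N$ for which Lemma 9 holds, and $a=N^\tau$. The target is $\{x:\|Ax\|_\infty\le a\}$. Choose the label by a fair coin and draw $x$ with density $\varphi_{a,\pm}(Ax)$. Then $k=h$, $l=2h$, $p=2e^N$ and $\epsilon=1/4$ are constants, so the allowed complexity is $Q=O(n^C)$. Compare with a Gaussian point carrying an independent fair label, for which every hypothesis has error $1/2$. By Lemma 10 and the preceding argument, the algorithm succeeds with probability $O(Q^2n^{-(d+1)/4})$, which tends to zero as $n\to\infty$. $\square$

### 2.8 Open problems

The degree of our polynomial is in the hundreds, and we have not tried to reduce it. Is there an algorithm with running time $f(k)\,\mathrm{poly}(n,l,p)/\epsilon^{1+o(1)}$?

For non-homogeneous half-spaces, Theorem 2(b) indicates that the exponent of $n$ must grow. It leaves open a bound of the form $n^{f(k)}\mathrm{poly}(l,p,1/\epsilon)$.

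The proof of Lemma 5 uses the fact that every sample point lies on the correct side of every hyperplane. Can the bound of Theorem 1 be kept when the labels are noisy?
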